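\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\iid}{\mathrm{iid}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}
\title{The logarithmic price of conformal coverage for predictive densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conformal prediction sets cover with at least their nominal probability, but they come without a density. We determine how much accuracy a predictive density must give up in order to carry this guarantee itself. Fix a conformity score that has null level sets and does not attain its essential supremum, such as the absolute residual. Call a density built from $n$ observations \emph{valid} if the sublevel set of the score to which it gives mass $i/(n+1)$ has marginal coverage at least $i/(n+1)$, for every $i$ and every data distribution. We introduce \emph{majorant matching}, a deterministic and tuning-free step that makes any positive base density valid under exchangeability. For i.i.d.\ data with any law, it worsens the expected logarithmic score by at most $(1+\log(n+1))/(2n+2)$. This is asymptotically optimal: at every law with a conditional density, every method valid under exchangeability has Kullback--Leibler risk at least $(1/2-o(1))(\log n)/n$. If validity is required only for i.i.d.\ data, the optimal constant drops from $1/2$ to a number $\kappa<0.277$ given by a variational formula. As a result, validity preserves all minimax rates $n^{-a}$ with $a<1$, while in models with unconstrained minimax risk $o((\log n)/n)$ the two constants give the exact asymptotic minimax risk.
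\end{abstract}

\section{Introduction}

A probabilistic forecast is judged on two counts. Its probability statements should hold, and it should be as informative as the data allow \citep{gbr}. When the forecast is a density, the first requirement concerns the coverage of the prediction sets read off from it. The second is usually measured by the logarithmic score, whose expected excess over that of the true density is the Kullback--Leibler risk.

Conformal prediction \citep{vgs,lei} meets the first requirement for sets. Under exchangeability, a set of nominal level $u$ covers the next label with probability at least $u$, whatever the distribution and the sample size. Conformal predictive distributions \citep{vsmx,allen} treat all levels at once, and conformal calibrators \citep{calibrators} apply this construction on top of an arbitrary base forecast. The last work also takes up a question of Burnaev and Wasserman: how much is lost by conformalizing a forecast that was already correct? It answers that the distribution function moves by order $n^{-1/2}$. The output is a step function, however, so this says nothing about the logarithmic score.

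\citet{tudor} ask how to retrieve a density from such a step function. Their quantile matching keeps $K$ conformal quantiles, and their kernel smoother uses the largest bandwidth that stays within a given tolerance of the conformal output. Their bounds allow the coverage to miss its target by terms of the order of $1/K$ and of the tolerance, and they assess the accuracy of the density by simulation. The same tension appears in work on recalibration \citep{kuleshov}. Interpolating all the conformal quantiles keeps the guarantee \citep{marx}, but the risk then does not tend to zero (Section~\ref{sec:minimax}). Kernel smoothing gives a regular density without the conformal guarantee \citep{dheur,wang}.

This leaves open whether one density can have both the full coverage guarantee and optimal accuracy. We show that it can, up to an additive term of order $(\log n)/n$, and we find the best constant in that term. Validity always means marginal coverage \emph{at least} the nominal level, at each level $i/(n+1)$, for the sublevel sets of a fixed score satisfying Assumption~\ref{ass:score}. We do not ask for an exactly uniform probability integral transform (PIT). Accuracy is always evaluated on i.i.d.\ data. We prove the following.
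\begin{itemize}
\item \emph{Majorant matching} makes any positive base density valid under exchangeability. We compute its worst-case loss in expected logarithmic score exactly, for every $n$ and over all laws. The loss is at most $(1+\log(n+1))/(2n+2)$ (Theorem~\ref{thm:match}).
\item Every method valid under exchangeability has risk at least $(1/2-o(1))(\log n)/n$ at \emph{each} law with a conditional density. The method may be randomized, need not split the data, and may be designed for that one law (Theorem~\ref{thm:lower}).
\item If validity is required only for i.i.d.\ data, the optimal constant is the number $\kappa$ in \eqref{eq:kappa}, and $0.156<\kappa<0.277$ (Theorems~\ref{thm:lower} and~\ref{thm:iid}, Proposition~\ref{prop:kappa}).
\item If a model has regularly varying minimax risk of larger order than $(\log n)/n$, validity changes neither the rate nor the constant. If its minimax risk is of smaller order, the minimax risk of valid densities is asymptotic to $(\log n)/(2n)$ or $\kappa(\log n)/n$, according to the notion of validity (Theorem~\ref{thm:minimax}).
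\end{itemize}

Section~\ref{sec:prelim} collects facts on concave majorants and empirical quantiles, and Section~\ref{sec:valid} defines valid densities. Section~\ref{sec:match} presents majorant matching. Section~\ref{sec:gauss} introduces the Gaussian problem that produces the two constants. Sections~\ref{sec:lower} and~\ref{sec:iid} contain the lower bound and the construction for i.i.d.\ data. Section~\ref{sec:minimax} draws the minimax consequences. The remaining proofs are in the appendix.

\section{Concave majorants and empirical quantiles}\label{sec:prelim}

Throughout, $N=n+1$, $u_i=i/N$, $H_k=\sum_{j\le k}1/j$, and $\gamma$ is Euler's constant.

\begin{definition}[Concave majorant]
For real numbers $v_0,\dots,v_N$, let $q_v$ be the least concave function on $[0,1]$ with $q_v(u_i)\ge v_i$ for all $i$, and let $q_v'$ be its right derivative. Its maximal linear pieces are its \emph{faces}. If only $v_1,\dots,v_n\in[0,1)$ are given, we set $v_0=0$ and $v_N=1$. Then $q_v$ is an increasing bijection of $[0,1]$ with $q_v'\le N$, and we put
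\[
\Psi(v)=\int_0^1 q_v'\log q_v'\in[0,\log N].
\]
\end{definition}

Part (a) of the next lemma is the classical extremal property of isotonic regression \citep{barlow}. Part (b) will reduce every data distribution to the uniform one.

\begin{lemma}\label{lem:hull}
(a) Let $\psi$ be convex and differentiable on $\R$. If $q$ is continuous and piecewise linear with $q(0)=v_0$, $q(1)=v_N$ and $q(u_i)\ge v_i$ for all $i$, then $\int_0^1\psi(q_v')\le\int_0^1\psi(q')$.

(b) Let $Q:(0,1)\to[0,1)$ be non-decreasing, $\tilde v\in(0,1)^n$ and $v_i=Q(\tilde v_i)$ for $1\le i\le n$. Then
\[
\int_0^1\log q_v'\bigl(q_v^{-1}(Q(u))\bigr)\,du\le\Psi(\tilde v).
\]
\end{lemma}

\begin{proof}
Let $0=i_0<\dots<i_J=N$ index the vertices of $q_v$, and let $d_1>\dots>d_J$ be the slopes of its faces.

(a) Convexity and summation by parts give
\[
\int\psi(q')-\int\psi(q_v')\ge\int\psi'(q_v')(q'-q_v')
=\sum_{j=1}^{J-1}\bigl(\psi'(d_j)-\psi'(d_{j+1})\bigr)\bigl(q(u_{i_j})-v_{i_j}\bigr)\ge0 .
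\]

(b) The numbers $v_{i_j}$ increase strictly with $j$, and hence so do the $\tilde v_{i_j}$. If $u>\tilde v_{i_{j-1}}$, then $Q(u)\ge v_{i_{j-1}}$, so the integrand is at most $\log d_j$. The integral is therefore at most
\[
\sum_{j=1}^J(\tilde v_{i_j}-\tilde v_{i_{j-1}})\log d_j=\log d_J+\sum_{j=1}^{J-1}\tilde v_{i_j}\log\frac{d_j}{d_{j+1}} .
\]
Replacing $\tilde v_{i_j}$ by $q_{\tilde v}(u_{i_j})$ does not decrease this expression, and turns it into $\int q_{\tilde v}'\log q_v'$. Both derivatives are probability densities, so this is at most $\int q_{\tilde v}'\log q_{\tilde v}'$.
\end{proof}

The faces of the majorant of a random walk are distributed like the cycles of a uniform random permutation. This goes back to \citet{andersen}; see \citet{abramson} for the version with heights. Such a permutation has on average $1/k$ cycles of length $k$, which gives the following known formula.

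\begin{lemma}\label{lem:faces}
Let $v_k=D_1+\dots+D_k$, where $D_1,\dots,D_N$ are exchangeable and almost surely no two distinct non-empty subsets of them have the same mean. Then, whenever the right-hand side is defined and finite,
\[
\E\sum_{\text{faces of }q_v}\phi(\text{number of steps},\text{height})=\sum_{k=1}^N\frac1k\,\E\,\phi(k,v_k).
\]
\end{lemma}

It is convenient to index levels by their logit. For $t\in\R$ put
\[
u(t)=\frac1{1+e^{-t}},\qquad m_t=n\,u(t)(1-u(t)),\qquad \sigma_t=\frac{\sqrt{m_t}}n,\qquad
k_t(v)=\frac{\ind\{v\le u(t)\}-u(t)}{\sqrt{u(t)(1-u(t))}},
\]
and define $t_i$ by $u(t_i)=u_i$. With $\rho(t)=e^{-|t|/2}$ and the inner product of $L^2[0,1]$, we have
\begin{equation}\label{eq:k}
\langle k_s,k_t\rangle=\rho(s-t),\qquad \int_0^{u(t)}\frac{k_s}{\sqrt n}=\sigma_t\,\rho(s-t),\qquad
\int_0^1k_s=0,\qquad\frac{\|k_t\|_\infty}{\sqrt n}\le\frac1{\sqrt{m_t}} .
\end{equation}
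Let $\theta$ be a linear combination of the $k_s$ with $s\le a$, and $\theta'$ one of the $k_s$ with $s\ge a'>a$. Then $\langle\theta,\theta'\rangle=\langle\theta,k_a\rangle\rho(a'-a)\langle k_{a'},\theta'\rangle$, which is at most $\rho(a'-a)\|\theta\|\|\theta'\|$ in absolute value. Hence, if $\theta_b\in\operatorname{span}\{k_s:s\in S_b\}$ and $\min S_{b+1}\ge\max S_b+g$ for all $b$, then
\begin{equation}\label{eq:gap}
\Bigl\|\sum_b\theta_b\Bigr\|^2\le\Bigl(1+2\sum_{j\ge1}e^{-jg/2}\Bigr)\sum_b\|\theta_b\|^2=\coth(g/4)\sum_b\|\theta_b\|^2 .
\end{equation}

For a sample $V_1,\dots,V_n$ in $[0,1]$, define
\[
\xi^V_t=-\frac1{\sqrt n}\sum_{j=1}^nk_t(V_j)=\frac{n\,u(t)-\#\{j:V_j\le u(t)\}}{\sqrt{m_t}} .
\]
We write $\xi=\xi^U$ when $U_1,\dots,U_n$ are independent and uniform, and $\xi_S=(\xi_s)_{s\in S}$. Let $\zeta$ be the centred stationary Gaussian process with covariance $\rho$. For fixed $\eps\in(0,1)$ let $I_n=[-(1-\eps)\log n,(1-\eps)\log n]$, so that $m_t\ge n^\eps/4$ on $I_n$. The following standard estimates are proved in the appendix. Part (b) is a form of the representation of \citet{bahadur}.

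\begin{lemma}\label{lem:emp}
(a) If $S$ is finite and $W$ is continuous with at most exponential growth, then $\E W(\xi_{S+t})\to\E W(\zeta_S)$, uniformly over $t$ with $S+t\subset I_n$.

(b) On an event $\Omega_n$ of probability $1-O(n^{-4})$, we have $\sup_{I_n}|\xi_t|=O(\sqrt{\log n})$ and, for each fixed $B$,
\[
\frac{U_{(r)}-u_i}{\sigma_{t_i}}=\xi_{t_i}+\frac{r-i}{\sqrt{m_{t_i}}}+o(1)\quad\text{uniformly over }t_i\in I_n,\ |r-i|\le B\sqrt{m_{t_i}} .
\]

(c) For fixed $h\le1$, $\E\sup_{s\le t\le s+h}|\xi_t-\xi_s|^4\le Ch^2+o(1)$ uniformly over $[s,s+h]\subset I_n$, with an absolute constant $C$.

(d) For every integer $j$, $\E\max\{(U_{(i)}-u_i)^2/\sigma_{t_i}^2:t_i\in[j,j+1)\}\le4e$, where $\max\emptyset=0$.
\end{lemma}

\section{Valid predictive densities}\label{sec:valid}

The observations $(X_j,Y_j)$ take values in a product of measurable spaces. Densities of the label are taken with respect to a $\sigma$-finite measure $\nu$. We fix a measurable real-valued conformity score $A(x,y)$. If it was fitted on separate data, we condition on those data.

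\begin{assumption}[Regular score]\label{ass:score}
For all $x,y$ and $a\in\R$, we have $\nu\{y':A(x,y')=a\}=0$ and $\nu\{y':A(x,y')>A(x,y)\}>0$.
\end{assumption}

This assumption is in force throughout, and it does not restrict the law of the data. With Lebesgue measure it holds for $y-\hat y(x)$, which gives upper prediction bounds, for $|y-\hat y(x)|$, which gives the usual intervals, and for $\|y-\hat y(x)\|$ in $\R^d$. To a conditional density $f$ we attach the PIT of the score,
\[
F(y\mid x)=\int\ind\{A(x,y')\le A(x,y)\}\,f(y'\mid x)\,\nu(dy'),
\]
and likewise $F_0$ to $f_0$ and $\hat F$ to $\hat f$. If $Y\sim f(\cdot\mid x)$, then $F(Y\mid x)$ is uniform. Thus $\{y:F(y\mid x)\le u\}$ is the prediction set to which $f$ gives mass $u$.

\begin{definition}[Valid density rule]
A \emph{density rule} maps $(X_j,Y_j)_{j\le n}$, and possibly an independent random variable $\tau$, to a conditional probability density $\hat f(y\mid x)$ in a jointly measurable way. It is \emph{$\ex$-valid} if
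\begin{equation}\label{eq:valid}
\prob\bigl(\hat F(Y_N\mid X_N)\le u_i\bigr)\ge u_i,\qquad i=1,\dots,n,
\end{equation}
for every exchangeable sequence $(X_j,Y_j)_{j\le N}$. It is \emph{$\iid$-valid} if \eqref{eq:valid} holds for every i.i.d.\ sequence.
\end{definition}

The $u_i$ are exactly the levels that conformal prediction resolves. At any other level $u$, a valid rule has coverage at least $u-1/N$.

\begin{definition}[Risk]
For i.i.d.\ data from a law $P$ with conditional density $f$, the \emph{risk} of a rule, or of a fixed density, is
$\risk(\hat f,P)=\E\,\mathrm{KL}\bigl(f(\cdot\mid X_N)\,\|\,\hat f(\cdot\mid X_N)\bigr)$.
\end{definition}

The next lemma converts deviations in coverage into risk.

\begin{lemma}\label{lem:dv}
Fix $x$ and densities $f(\cdot\mid x)$ and $\hat f(\cdot\mid x)$. Let $\beta(u)$ be the $f$-probability of $\{y:\hat F(y\mid x)\le u\}$, and let $\eta_t=(\beta(u(t))-u(t))/\sigma_t$. For every finite sum $\Theta=n^{-1/2}\sum_ta_tk_t$,
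\[
n\,\mathrm{KL}(f\|\hat f)\ge\sum_ta_t\eta_t-\tfrac12e^{\|\Theta\|_\infty}\Bigl\|\sum_ta_tk_t\Bigr\|^2 .
\]
\end{lemma}

\begin{proof}
Since $\hat F$ is uniform under $\hat f$, the variational formula for relative entropy gives $\mathrm{KL}(f\|\hat f)\ge\int\Theta(\hat F)f\,d\nu-\log\int_0^1e^\Theta$. The first term equals $n^{-1}\sum_ta_t\eta_t$. As $\int_0^1\Theta=0$, we have $\log\int e^\Theta\le\int(e^\Theta-1-\Theta)\le\frac12e^{\|\Theta\|_\infty}\|\Theta\|^2$.
\end{proof}

\section{Majorant matching: retrieving a valid density}\label{sec:match}

Let $f_0$ be an everywhere positive base density, for instance one fitted on a training set. Following \citet{calibrators}, we use its PIT values $V_j=F_0(Y_j\mid X_j)$ as calibration scores. By Assumption~\ref{ass:score}, they lie in $[0,1)$. On this scale the conformal quantile of level $u_i$ is $V_{(i)}$. A quantile function need not pass through the points $(u_i,V_{(i)})$ to inherit their coverage: it is enough that it lies above them. By Lemma~\ref{lem:hull}(a), the concave majorant does so with the least distortion of the base density.

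\begin{algorithm}[ht]
\caption{Split Majorant-Matched Predictive Density}\label{alg:match}
\begin{algorithmic}[0]
\State \textbf{Input:} Positive base density $f_0$, calibration data $(X_j,Y_j)_{j\le n}$.
\State \textbf{Algorithm:} Compute and sort the scores $V_j=F_0(Y_j\mid X_j)$.
\State Set $R_i=i$ and $v_i=V_{(R_i)}$ for $i=1,\dots,n$, and compute $q=q_v$.
\State \textbf{Output:}
\[
\hat F(y\mid x)=q^{-1}\bigl(F_0(y\mid x)\bigr),\qquad \hat f(y\mid x)=\frac{f_0(y\mid x)}{q'\bigl(\hat F(y\mid x)\bigr)} .
\]
\end{algorithmic}
\end{algorithm}

Since $F_0$ is uniform under $f_0$, the output $\hat f$ is a probability density and $\hat F$ is its PIT. After sorting, the majorant is found in linear time. Other ranks $R_i$ will be used in Section~\ref{sec:iid}. We measure the damage to the base forecast by the \emph{regret}
\[
L=\E\Bigl[\log\frac{f_0(Y_N\mid X_N)}{\hat f(Y_N\mid X_N)}\Bigm|(X_j,Y_j)_{j\le n}\Bigr],
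\]
which is defined even when the data have no density. If $\risk(f_0,P)$ is finite, then $\risk(\hat f,P)=\risk(f_0,P)+\E L$.

The factor $\hat f/f_0$ is a variant of the estimator of \citet{grenander}. \citet{gp} showed that the integrated squared error of that estimator under the uniform law is about $(\log n)/n$. The uniform law is also known to be least favourable for some tests based on the majorant \citep{beare}. The next theorem adds a coverage guarantee and an exact out-of-sample bound over all laws, with no monotonicity assumption.

\begin{theorem}\label{thm:match}
For every positive $f_0$, Algorithm~\ref{alg:match} is $\ex$-valid. For i.i.d.\ data with any law, $L$ is stochastically dominated by $\Psi(U_{(1)},\dots,U_{(n)})$, and
\begin{equation}\label{eq:regret}
\E L\le\varrho_N:=\frac1N\Bigl(H_N-N+\log\frac{N^N}{N!}\Bigr)\le\frac{H_N}{2N}.
\end{equation}
If $f_0$ is the true conditional density, then $\E L=\varrho_N$.
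\end{theorem}

\begin{proof}
The event in \eqref{eq:valid} is $\{V_N\le q(u_i)\}$. It contains $\{V_N\le V_{(i)}\}$, which has probability at least $i/N$ under exchangeability.

For i.i.d.\ data, let $Q$ be the quantile function of $V_1$ and realize $V_j=Q(U_j)$. Then $L=\int_0^1\log q'(q^{-1}(Q(u)))\,du$. Lemma~\ref{lem:hull}(b) gives, for any choice of ranks,
\begin{equation}\label{eq:path}
L\le\Psi\bigl(U_{(R_1)},\dots,U_{(R_n)}\bigr).
\end{equation}
If $f_0$ is correct, then $Q$ is the identity and a change of variables gives equality.

Now take $R_i=i$. Uniform spacings satisfy the hypotheses of Lemma~\ref{lem:faces}, and a face with $k$ steps and height $d$ contributes $d\log(Nd/k)$ to $\Psi$. Since $U_{(k)}$ has the $\mathrm{Beta}(k,N-k)$ law, with $U_{(N)}=1$,
\begin{equation}\label{eq:beta}
\E\Bigl[U_{(k)}\log\frac{NU_{(k)}}k\Bigr]=\frac kN\bigl[(H_k-\log k)-(H_N-\log N)\bigr].
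\end{equation}
Hence $\E\Psi=N^{-1}\sum_{k\le N}[(H_k-\log k)-(H_N-\log N)]$. This equals $\varrho_N$ because $\sum_{k\le N}H_k=(N+1)H_N-N$. The last inequality in \eqref{eq:regret} follows from $\gamma<H_k-\log k<\gamma+1/(2k)$.
\end{proof}

\subsection*{Relation with quantile matching}

Like the quantile matching of \citet{tudor}, Algorithm~\ref{alg:match} interpolates a subset of the conformal quantiles. Here the data choose the subset, and they choose it so that no discarded level is undercovered. When $f_0$ is correct, Lemma~\ref{lem:faces} shows that only $H_N-1$ quantiles are kept on average. The sets may overcover, but by Pinsker's inequality they do so by at most $(\risk(\hat f,P)/2)^{1/2}$.

\begin{remark}[Distribution-free control of overcoverage]
Suppose the $V_j$ are i.i.d.\ with a continuous law and $N=KM$. Take the majorant separately on each interval $[(j-1)/K,j/K]$, so that the $K$-quantiles are matched exactly. Then $V_{(i)}\le q(u_i)\le V_{(M\lceil i/M\rceil)}$, with $V_{(N)}=1$, and the coverage at $u_i$ lies in $[u_i,u_i+1/K]$. Applying the summation by parts of Lemma~\ref{lem:hull}(b), and then Lemma~\ref{lem:faces}, on each interval gives $\E L\le KH_M/(2N)$.
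\end{remark}

\section{A Gaussian projection problem}\label{sec:gauss}

A valid rule must keep its coverage when the law of the data is reweighted. Exchangeability allows any symmetric non-negative weight, whereas independence allows only mixtures of product weights. In the Gaussian limit these become two cones.

Let $S\subset\R$ be finite with diameter $\ell(S)$, and let $\Sigma=(\rho(s-t))_{s,t\in S}$. Consider the Hilbert space of maps $w:\R^S\to\R^S$ with norm
\[
\|w\|_S^2=\E\bigl[w(\zeta_S)^{\top}\Sigma\,w(\zeta_S)\bigr]=\E\Bigl\|\sum_{s\in S}w_s(\zeta_S)k_s\Bigr\|^2 .
\]
Let $\mathcal W_\ex$ consist of the maps whose coordinates are non-negative, smooth and compactly supported. Let $\mathcal W_\iid$ consist of those whose coordinates are finite non-negative combinations of exponentials $z\mapsto e^{a\cdot z}$. The symbol $\star$ stands for either $\ex$ or $\iid$.

\begin{problem}[Projection on admissible weights]
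Find the projection $w^\star$ of the map $z\mapsto\Sigma^{-1}z$ on the closure of $\mathcal W_\star$. Its squared norm is
\[
\Gamma_\star(S)=\|w^\star\|_S^2=\sup_{0\neq w\in\mathcal W_\star}\frac{\bigl(\E[w(\zeta_S)\cdot\zeta_S]\bigr)_+^2}{\|w\|_S^2}.
\]
\end{problem}

The number $\Gamma_\ex(S)$ is a statistical dimension in the sense of \citet{amelunxen}, and $\Gamma_\iid(S)$ is a one-sided analogue of the bound of \citet{barankin}. We need their growth per unit length. For a finite sum $\theta=\sum_ja_jk_{s_j}$, write $T_t\theta=\sum_ja_jk_{s_j+t}$. Define $c_\ex=1/2$ and $c_\iid=\kappa$, where
\begin{equation}\label{eq:kappa}
\kappa=\sup_\theta\frac{\langle\theta,k_0\rangle^2}{\int_\R\rho(t)\,e^{\langle\theta,T_t\theta\rangle}\,dt}
=\sup_{(a_j),(s_j)}\frac{\bigl(\sum_ja_je^{-|s_j|/2}\bigr)^2}{\int_\R\exp\bigl(-|t|/2+\sum_{i,j}a_ia_je^{-|t+s_j-s_i|/2}\bigr)\,dt}.
\end{equation}

\begin{proposition}[Growth per unit length]\label{prop:growth}
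(a) For each $\star$, there is a sequence of finite sets $S$ along which $\ell(S)\to\infty$ and $\liminf\Gamma_\star(S)/\ell(S)\ge c_\star$.

(b) For every finite $S$ and $g>0$, we have $\Gamma_\iid(S)\le\kappa\,(\ell(S)+g)\coth(g/4)$.
\end{proposition}

\begin{proposition}[Size of the constant]\label{prop:kappa}
We have $0.156<(e^2-1)^{-1}\le\kappa\le e^{\gamma/2-1}/\sqrt\pi<0.277$.
\end{proposition}

Both propositions are proved in the appendix.

\section{A lower bound for all valid densities}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $P$ be any law with a conditional density, and for each $n$ let $\hat f_n$ be a $\star$-valid density rule. Then
\[
\liminf_{n\to\infty}\frac n{\log n}\,\risk(\hat f_n,P)\ge c_\star .
\]
\end{theorem}

\begin{proof}
As $c_\star<1$, we may restrict attention to those $n$ with $n\risk(\hat f_n,P)\le\log n$. All expectations refer to i.i.d.\ data from $P$. Fix $\eps$, a finite set $S$, a non-zero $w\in\mathcal W_\star$ and $g>0$. Put $p=\ell(S)+g$, and consider the translates $S_b=S+bp$, $b\in\mathbb Z$, that lie in $I_n$. Their number is $B_n\sim2(1-\eps)(\log n)/p$. All estimates below are uniform in $b$.

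\smallskip\noindent\emph{Step 1: reduction to uniform variables.}
Let $f$ be the conditional density of $P$, and let $U_j=F(Y_j\mid X_j)$. These variables are independent and uniform, and $U_N$ is independent of $\mathcal F=\sigma((X_j,Y_j)_{j\le n},X_N,\tau)$. Define $\beta$ and $\eta$ as in Lemma~\ref{lem:dv}, at $x=X_N$. They are $\mathcal F$-measurable.

The prediction set is a sublevel set of the score, so $\hat F(Y_N\mid X_N)\le u$ implies $U_N\le\beta(u)$. Both events have conditional probability $\beta(u)$ given $\mathcal F$, and so they agree almost surely. Lemma~\ref{lem:dv} with the single coefficient $a_t=\operatorname{sign}\eta_t$ gives $n\,\mathrm{KL}\ge|\eta_t|-1$ for $t\in I_n$ and large $n$. Thus
\begin{equation}\label{eq:apriori}
\E|\eta_t|\le1+\log n\qquad\text{and}\qquad|\eta_t|\le\sigma_t^{-1}\le n .
\end{equation}

\smallskip\noindent\emph{Step 2: reweighting the data.}
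Fix $b$ and $s\in S$. Write $W=w_s$, $t=s+bp$, $u=u(t)$ and $\mathbf k=(k_{t'})_{t'\in S_b}$. The vector
\[
\xi^+=\xi_{S_b}-n^{-1/2}\mathbf k(U_N)=-n^{-1/2}\sum_{j=1}^N\mathbf k(U_j)
\]
is symmetric in all $N$ observations. Reweighting $P^N$ by $W(\xi^+)$ and normalizing therefore gives an exchangeable law. If $\star=\iid$, it gives a finite mixture of i.i.d.\ laws. In either case, validity yields
\[
\E\bigl[W(\xi^+)(\ind\{U_N\le\beta(u)\}-u)\bigr]\ge-N^{-1}\E W(\xi^+),
\]
which also holds if $\E W(\xi^+)=0$. Add and subtract $\ind\{U_N\le u\}$, and divide by $\sigma_t$. Since $N\sigma_t\ge\sqrt{m_t}$, we obtain
\begin{equation}\label{eq:split}
\E\bigl[\sqrt n\,k_t(U_N)W(\xi^+)\bigr]+\frac1{\sigma_t}\E\int_u^{\beta(u)}W\bigl(\xi_{S_b}-n^{-1/2}\mathbf k(v)\bigr)\,dv\ge-o(1).
\end{equation}

The function $W$ and its first two derivatives are $O(e^{C|z|})$, and $n^{-1/2}|\mathbf k|=O(n^{-\eps/2})$ by \eqref{eq:k}. Expand $W$ around $\xi_{S_b}$ in the first term of \eqref{eq:split}. The constant term vanishes because $\int k_t=0$. The second-order remainder is $O(n^{-1/2}\int|\mathbf k|^2|k_t|)=O(n^{-\eps/2})$. By Lemma~\ref{lem:emp}(a) and Gaussian integration by parts, the first term is thus
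\[
-\sum_{s'\in S}\rho(s-s')\,\E\,\partial_{s'}W(\zeta_S)+o(1)=-\E[W(\zeta_S)\zeta_s]+o(1).
\]
The second term is $\E[W(\xi_{S_b})\eta_t]+O(n^{-\eps/2})\,\E[e^{C|\xi_{S_b}|}|\eta_t|]$. By \eqref{eq:apriori} and the Cauchy--Schwarz inequality, the complement of $\Omega_n$ contributes $o(1)$ to both expectations. On $\Omega_n$ we have $e^{C|\xi_{S_b}|}=n^{o(1)}$, so the error term is $o(1)$, again by \eqref{eq:apriori}. We conclude that
\begin{equation}\label{eq:corr}
\E\bigl[\ind_{\Omega_n}w_s(\xi_{S_b})\,\eta_{s+bp}\bigr]\ge\E[w_s(\zeta_S)\zeta_s]-o(1).
\end{equation}

\smallskip\noindent\emph{Step 3: summing over the translates.}
For $\lambda\ge0$, apply Lemma~\ref{lem:dv} with $a_{s+bp}=\lambda\ind_{\Omega_n}w_s(\xi_{S_b})$. There are $O(\log n)$ coefficients, each at most $n^{o(1)}$, so $\|\Theta\|_\infty\le n^{-\eps/2+o(1)}$. Take expectations and use \eqref{eq:corr}, \eqref{eq:gap} and Lemma~\ref{lem:emp}(a). This gives
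\[
n\risk(\hat f_n,P)\ge B_n\Bigl(\lambda\,\E[w(\zeta_S)\cdot\zeta_S]-\frac{\lambda^2}2\coth(g/4)\|w\|_S^2-o(1)\Bigr).
\]
Divide by $\log n$ and let $n\to\infty$. Then optimize over $\lambda$ and $w$, and let $\eps\to0$, to get
\[
\liminf_{n\to\infty}\frac n{\log n}\risk(\hat f_n,P)\ge\frac{\Gamma_\star(S)}{(\ell(S)+g)\coth(g/4)} .
\]
Finally, take $g=\sqrt{\ell(S)}$ and apply Proposition~\ref{prop:growth}(a).
\end{proof}

\section{A rank correction for i.i.d.\ data}\label{sec:iid}

Whether independence permits better predictors than exchangeability has been studied by \citet{nouretdinov} and \citet{vovkA,vovkB}, in terms of p-values and e-values. They show that conformal predictors can be improved, but only to a limited extent in that sense. For densities, we now attain the constant $\kappa<1/2$ by moving the rank $R_i$ in Algorithm~\ref{alg:match} away from $i$. The shift has order $\sqrt{m_{t_i}}$ and may be negative, but its mean is positive under every i.i.d.\ law.

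\begin{lemma}\label{lem:delta}
For finite $S$ and $\eps>0$, there are $w\in\mathcal W_\iid$ with $\|w\|_S^2\le\Gamma_\iid(S)+\eps$ and Lipschitz functions $\Delta_s:\R^S\to\R$, $s\in S$, each equal to a positive constant outside a compact set, such that
\[
z_s+\Delta_s(z)\le(\Sigma w(z))_s+\eps|z|^2\quad\text{and}\quad\E\Delta_s(\zeta_S+\mu)>0\qquad\text{for all }z,\mu\in\R^S .
\]
\end{lemma}

\begin{proof}
Let $\Lambda_\mu$ be the likelihood ratio of $\mathcal N(\mu,\Sigma)$ to $\mathcal N(0,\Sigma)$, and let $e_s$ be a coordinate vector. Then $\Lambda_\mu e_s\in\mathcal W_\iid$, so its inner product with $\Sigma^{-1}z-w^\iid$ is non-positive. This says that $\E(\Sigma w^\iid(\zeta_S+\mu))_s\ge\mu_s$.

Choose $M$ such that $\E\min\{\eps|\zeta_S+\mu|^2-|\zeta_S+\mu|,1\}>0$ whenever $|\mu|\ge M$. The norms of $\Lambda_\mu e_s$ are bounded for $|\mu|\le M$. Hence any $w\in\mathcal W_\iid$ close enough to $w^\iid$ satisfies the norm bound, and $\E(\Sigma w(\zeta_S+\mu))_s\ge\mu_s-\eps/2$ for $|\mu|\le M$. Put
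\[
D_s(z)=(\Sigma w(z))_s-z_s+\eps|z|^2,\qquad\Delta_s=\min\{D_s,B\},\qquad B\ge1 .
\]
Since $\Sigma w\ge0$, we have $D_s\ge\eps|z|^2-|z|$. So $\Delta_s$ is Lipschitz, equals $B$ outside a compact set, and has positive mean for $|\mu|\ge M$. For $|\mu|\le M$, its mean is continuous in $\mu$ and increases with $B$ to a limit of at least $\eps/2$. By compactness, it is positive on this ball once $B$ is large.
\end{proof}

\begin{theorem}\label{thm:iid}
For every $\kappa'>\kappa$, there are constants $C'$ and $n_0$ with the following property. For $n\ge n_0$ and every positive $f_0$, Algorithm~\ref{alg:match} with suitable ranks $R_i=R_i(V_1,\dots,V_n)$ is $\iid$-valid and satisfies
\[
\risk(\hat f,P)\le\kappa'\,\frac{\log n}n+C'\,\risk(f_0,P)
\]
for every law $P$ with a conditional density.
\end{theorem}

\begin{proof}
Fix $\delta,\eps\in(0,1/2)$ and positive integers $1/h$, $g$ and $\ell$. Let $S=\{0,h,2h,\dots,\ell\}$ and $p=\ell+g$, and take $w$ and $\Delta_s$ from Lemma~\ref{lem:delta}. For each integer $b$ with $S_b=S+bp\subset I_n$, call $[bp,bp+\ell)$ a \emph{block}. If $t_i$ lies in this block, let $s\in S$ satisfy $t_i\in[s+bp,s+bp+h)$ and set
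\[
R_i=i+\bigl\lceil\sqrt{m_{t_i}}\,\Delta_s(\xi^V_{S_b})\bigr\rceil .
\]
If $t_i$ lies in no block, set $R_i=i$. Since $\Delta_s$ is bounded and $\min(i,N-i)\ge m_{t_i}$, we have $1\le R_i\le n$ for large $n$. Let $G$ be the distribution function of $V_1$, and let $\mu_t=\E\xi^V_t$. Writing $u=u(t)$, we have
\begin{equation}\label{eq:mu}
\frac{u-G(u)}{u(1-u)}=\frac{\mu_t}{\sqrt{m_t}} .
\end{equation}

\smallskip\noindent\emph{Step 1: validity.}
We claim that $\E\Delta_s(\xi^V_{S_b})\ge c>0$ for all large $n$, uniformly in $G$, $b$ and $s$. Take any sequence of these objects with $n\to\infty$. Pass to a subsequence on which $s$ is fixed and either $\mu_{S_b}$ converges or one of its coordinates diverges in absolute value.

If $\mu_{S_b}\to\mu$, then \eqref{eq:mu} shows that $G(u)/u$ and $(1-G(u))/(1-u)$ tend to $1$ at the levels of $S_b$. The covariance matrix of $\xi^V_{S_b}$ therefore tends to $\Sigma$. The summands are uniformly small by \eqref{eq:k}, so $\xi^V_{S_b}$ converges in law to $\zeta_S+\mu$, and the expectation has a positive limit. If instead $|\mu_t|\to\infty$, we use $\operatorname{Var}\xi^V_t\le1+|\mu_t|/\sqrt{m_t}$, which also follows from \eqref{eq:mu}. Then $|\xi^V_t|\to\infty$ in probability, and the limit is again positive. This proves the claim.

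Replacing one observation changes $\xi^V_t$ by at most $m_t^{-1/2}$, and $m_{t_i}/m_t\le e^{|t_i-t|}$. So it changes $R_i$ by at most a constant $C_0$. Let $r$ be the minimum of $R_i$ over the $N$ samples obtained by leaving out one of $V_1,\dots,V_N$. Then $r$ is a symmetric function of $V_1,\dots,V_N$, and $R_i-C_0\le r\le R_i$. Conditioning on the unordered values gives, for $t_i$ in a block and large $n$,
\[
\prob(V_N\le q(u_i))\ge\prob(V_N\le V_{(r)})\ge\frac{\E r}N\ge\frac{i+c\sqrt{m_{t_i}}-C_0}N\ge u_i .
\]
The other levels are covered as in Theorem~\ref{thm:match}.

\smallskip\noindent\emph{Step 2: a competitor to the majorant.}
Realize $V_j=Q(U_j)$ as before, and put $\tilde v_i=U_{(R_i)}$, so that $L\le\Psi(\tilde v)$ by \eqref{eq:path}. Define
\[
\Theta=\frac{e^{h/2}}{\sqrt n}\sum_b\sum_{s\in S}w_s(\xi_{S_b})k_{s+bp},\qquad
M_j=\max_{t_i\in[j,j+1)}\frac{\bigl(\tilde v_i-u_i-\int_0^{u_i}\Theta\bigr)_+}{\sigma_{t_i}},\qquad
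\Theta_1=\frac{e^{1/2}}{\sqrt n}\sum_{j\in\mathbb Z}M_jk_j .
\]
By \eqref{eq:k}, the function $u\mapsto u+\int_0^u(\Theta+\Theta_1)$ fixes $0$ and $1$ and is at least $\tilde v_i$ at $u_i$. For $z\ge-1$,
\[
(1+z)\log(1+z)-z\le\tfrac12z^2+\tfrac12(z_-)^3\le(\tfrac12+\delta)z^2+2\bigl((z+\delta)_-\bigr)^2 ,
\]
where $z_-=\max(-z,0)$. The right-hand side is convex and differentiable on $\R$. On $\Omega_n$, we have $\|\Theta\|_\infty\le n^{-\eps/2+o(1)}\le\delta$ for large $n$. Lemma~\ref{lem:hull}(a) then gives
\[
\Psi(\tilde v)\le(\tfrac12+\delta)\|\Theta+\Theta_1\|^2+2\|\Theta_1\|^2\quad\text{on }\Omega_n .
\]
Off $\Omega_n$ we use $\Psi\le\log N$. Applying \eqref{eq:gap} to $\Theta_1$, and writing $C$ for absolute constants, we obtain
\begin{equation}\label{eq:main}
n\,\E L\le(\tfrac12+\delta)(1+\delta)\,n\E\|\Theta\|^2+\frac C\delta\sum_j\E[\ind_{\Omega_n}M_j^2]+o(1).
\end{equation}
There are at most $2(\log n)/p+1$ blocks. So \eqref{eq:gap}, Lemma~\ref{lem:emp}(a) and Proposition~\ref{prop:growth}(b) yield
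\begin{equation}\label{eq:theta}
n\E\|\Theta\|^2\le2e^h\coth(g/4)\bigl(\kappa\coth(g/4)+\eps+o(1)\bigr)\log n .
\end{equation}

\smallskip\noindent\emph{Step 3: the remainders.}
Since $|t_i|\le\log n$, at most $2(g/\ell+\eps)\log n+O(1)$ of the relevant intervals $[j,j+1)$ lie outside the blocks. For these, $R_i=i$ and $\int_0^{u_i}\Theta\ge0$, so $\E M_j^2\le4e$ by Lemma~\ref{lem:emp}(d).

Inside a block, \eqref{eq:k} and $w\ge0$ give $\int_0^{u_i}\Theta\ge\sigma_{t_i}(\Sigma w(\xi_{S_b}))_s$, with $s$ as in the definition of $R_i$. By Lemmas~\ref{lem:emp}(b) and~\ref{lem:delta}, on $\Omega_n$ the $i$th term in $M_j$ is at most
\begin{equation}\label{eq:three}
|\xi_{t_i}-\xi_{s+bp}|+\eps|\xi_{S_b}|^2+|\Delta_s(\xi^V_{S_b})-\Delta_s(\xi_{S_b})|+o(1).
\end{equation}
A unit interval consists of $1/h$ cells of length $h$. By Lemma~\ref{lem:emp}(c), the maximum of the first term over it has fourth moment at most $Ch+o(1)$, and hence second moment at most $C\sqrt h+o(1)$. The second term has second moment at most $3\eps^2|S|^2+o(1)$.

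For the third term, note that $V_j\le u$ if and only if $U_j\le G(u)$. By \eqref{eq:mu}, the difference $\xi^V_t-\xi_t$ therefore has mean $\mu_t$ and variance at most $|\mu_t|/\sqrt{m_t}$. It follows that
\[
\E\min\{1,(\xi^V_t-\xi_t)^2\}\le2\min\{1,\mu_t^2\}+1/m_t .
\]
Apply Lemma~\ref{lem:dv} to the pair $f,f_0$ with $a_t=-\tanh(h/4)\operatorname{sign}(\mu_t)\min\{1,|\mu_t|\}$ for $t\in\bigcup_bS_b$, and average over $x$. The average of $\eta_t$ is $-\mu_t$, the points $t$ are $h$-separated, and the supremum norm in the lemma tends to zero. By \eqref{eq:gap}, for large $n$,
\[
n\risk(f_0,P)\ge\tfrac13\tanh(h/4)\sum_t\min\{1,\mu_t^2\}.
\]
The functions $\Delta_s$ are bounded and Lipschitz. So the third term of \eqref{eq:three} contributes at most $C_1n\risk(f_0,P)+o(1)$ in total, where $C_1$ depends only on $S$ and $\eps$. Altogether,
\[
\sum_j\E[\ind_{\Omega_n}M_j^2]\le C\bigl(g/\ell+\eps+\sqrt h+\eps^2|S|^2+o(1)\bigr)\log n+C_1n\risk(f_0,P).
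\]

Insert this bound and \eqref{eq:theta} into \eqref{eq:main}. Choose, in this order, $\delta$ small, $h$ small, $g$ large, $\ell$ large and $\eps$ small. The coefficient of $\log n$ is then below $\kappa'$ for large $n$. None of the $o(1)$ terms depends on $P$ or $f_0$, and the theorem follows.
\end{proof}

\begin{remark}
For $n\ge n_0$, the guarantee \eqref{eq:valid} holds with no error term. The proof gives no practical value of $n_0$, so the role of Theorem~\ref{thm:iid} is to identify the optimal constant. For applications we suggest $R_i=i$.
\end{remark}

\section{Minimax risk of valid densities}\label{sec:minimax}

Let $\mathcal M$ be a non-empty class of laws with conditional densities. Write $r_n=\inf_{\hat f}\sup_{P\in\mathcal M}\risk(\hat f,P)$ for the minimax risk over all density rules based on $n$ observations, and $r_n^\star$ for the same infimum over $\star$-valid rules. Validity is still required for all data distributions, including those outside $\mathcal M$.

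\begin{theorem}\label{thm:minimax}
(a) For $1\le k<n$, we have $r_n\le r_n^\iid\le r_n^\ex\le r_{n-k}+\varrho_{k+1}$. In particular, if $r_n=O(n^{-a})$ with $0<a<1$, then $r_n^\ex=O(n^{-a})$.

(b) If $r_n$ is finite and regularly varying, and $nr_n/\log n\to\infty$, then $r_n^\ex\sim r_n^\iid\sim r_n$.

(c) If $nr_n/\log n\to0$, then
\[
r_n^\ex\sim\frac{\log n}{2n}\qquad\text{and}\qquad r_n^\iid\sim\kappa\,\frac{\log n}n .
\]
\end{theorem}

\begin{proof}
Let $f_0$ be a nearly minimax rule computed from the first $n-k$ observations. We may take it to be positive, since mixing in a fixed positive density with weight $\alpha$ raises the risk by at most $-\log(1-\alpha)$. Given these observations, the remaining ones are still exchangeable, or i.i.d., respectively. Applying Theorem~\ref{thm:match} to the last $k$ observations proves the inequalities in (a), and $k=\lfloor n/2\rfloor$ gives the statement on rates.

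For (b), take $k=\lfloor\alpha n\rfloor$. Then $\varrho_{k+1}=o(r_n)$, and $r_{n-k}/r_n$ tends to a fixed power of $1-\alpha$. Let $\alpha\to0$.

In (c), the lower bounds are Theorem~\ref{thm:lower}. For the upper bounds, take $k=\lfloor(1-\alpha)n\rfloor$, so that $f_0$ has risk $o((\log n)/n)$ uniformly over $\mathcal M$. Apply Theorem~\ref{thm:match} or Theorem~\ref{thm:iid}, and then let $\alpha\to0$ and $\kappa'\to\kappa$.
\end{proof}

Part (c) covers parametric models with risk $O(1/n)$, such as the Gaussian location family. It also covers a model consisting of one law. In that case it gives the smallest possible loss from making a correct forecast valid, which answers the question of Burnaev and Wasserman for the logarithmic score and the guarantee \eqref{eq:valid}.

\subsection*{Numerical values}

Suppose that the base density is correct. If $N=KM$ and the $K$-quantiles of the scores $V_j$ are interpolated linearly, then \eqref{eq:beta} shows that the risk is $(H_M-\log M)-(H_N-\log N)$. For $K=N$, this tends to $1-\gamma>0$. Table~\ref{tab} evaluates this formula and \eqref{eq:regret} at sizes close to those used by \citet{tudor}.

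\begin{table}[ht]
\centering
\caption{Risk when the base density is correct, from the exact formulas.}\label{tab}
\begin{tabular}{lccc}
\toprule
\textbf{Quantiles interpolated} & $N=1{,}000$ & $N=10{,}000$ & $N=275{,}000$\\
\midrule
All & $0.42$ & $0.42$ & $0.42$\\
$K=100$ evenly spaced & $4.9\times10^{-2}$ & $4.9\times10^{-3}$ & $1.8\times10^{-4}$\\
Vertices of the majorant & $3.1\times10^{-3}$ & $4.3\times10^{-4}$ & $2.2\times10^{-5}$\\
\bottomrule
\end{tabular}
\end{table}

\appendix
\section{Proofs for empirical quantiles and the Gaussian problem}

\begin{proof}[Proof of Lemma~\ref{lem:emp}]
(a) The vector $\xi_{S+t}$ is a sum of independent centred vectors of size $O(n^{-\eps/2})$, and it has the same covariance as $\zeta_S$. The Lindeberg theorem applies along any sequence of admissible $t$. All exponential moments are uniformly bounded, which gives convergence of the expectations.

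(b) Apply Bernstein's inequality to all intervals with endpoints in $n^{-1}\mathbb Z$, and sandwich any other interval between two of these. With probability $1-O(n^{-4})$, every interval $J\subset[0,1]$ satisfies
\begin{equation}\label{eq:bern}
\bigl|\#\{j:U_j\in J\}-n|J|\bigr|\le C\bigl(\sqrt{n|J|\log n}+\log n\bigr).
\end{equation}
Let $\Omega_n$ be this event. Taking for $J$ the shorter of $[0,u(t)]$ and $(u(t),1]$ bounds $\xi_t$.

Next write $m=m_{t_i}$, and let $J$ be the left-open, right-closed interval between $u_i$ and $U_{(r)}$. The signed number of sample points in $J$ is
\[
r-\#\{j:U_j\le u_i\}=(r-i)+\sqrt m\,\xi_{t_i}+u_i=O(\sqrt{m\log n}).
\]
By \eqref{eq:bern}, $n|J|=O(\sqrt{m\log n})$. By \eqref{eq:bern} again, this signed number differs from $n(U_{(r)}-u_i)$ by $O(m^{1/4}\log n)$. Divide by $\sqrt m=n\sigma_{t_i}$.

(c) The process $e^{t/2}\xi_t$ is the empirical process divided by $-(1-u(t))$, so it is a martingale in $t$. By Doob's inequality and (a),
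\[
\E\sup_{s\le t\le s+h}|e^{(t-s)/2}\xi_t-\xi_s|^4\le(4/3)^4\,\E|e^{h/2}\xi_{s+h}-\xi_s|^4=3(4/3)^4(e^h-1)^2+o(1).
\]
It remains to note that $|\xi_t-\xi_s|\le|e^{(t-s)/2}\xi_t-\xi_s|+h|\xi_s|/2$.

(d) The sequence $U_{(i)}/u_i-1$ is a reverse martingale, with second moments at most $e^{-t_i}/n$. Also $(U_{(i)}-u_i)/\sigma_{t_i}=\sqrt n\,e^{t_i/2}(U_{(i)}/u_i-1)$. Doob's $L^2$ inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
For $\theta=\sum_ja_jk_{s_j}$, put $\Lambda(\theta)=\exp(\sum_ja_j\zeta_{s_j}-\|\theta\|^2/2)$. Then $\E[\Lambda(\theta)\zeta_s]=\langle\theta,k_s\rangle$ and $\E[\Lambda(\theta)\Lambda(\theta')]=e^{\langle\theta,\theta'\rangle}$.

\smallskip\noindent\emph{Step 1: part (a) for $\star=\ex$.}
The closure of $\mathcal W_\ex$ contains all non-negative maps of finite norm, so the projection can be taken pointwise. Duality for quadratic programs gives
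\[
\Gamma_\ex(S)=\E\max_{a\ge0}\bigl(2a\cdot\zeta_S-a^\top\Sigma a\bigr)=\E\min_{z\ge\zeta_S}z^\top\Sigma^{-1}z .
\]
Let $S$ consist of the logits of $1/K,\dots,(K-1)/K$, so that $\ell(S)=2\log(K-1)$. Multiply the coordinate at level $u$ by $\sqrt{u(1-u)}$. This turns $\zeta_S$ into a Brownian bridge sampled at the points $j/K$. It turns $z^\top\Sigma^{-1}z$ into $\int(q')^2$, where $q$ is the polygon through the rescaled $z$ that vanishes at $0$ and $1$.

By Lemma~\ref{lem:hull}(a), with $K$ in place of $N$, the minimum is attained by the concave majorant of the sampled bridge. A face with $k$ steps and height $d$ contributes $Kd^2/k$. Lemma~\ref{lem:faces} now gives
\[
\Gamma_\ex(S)=\sum_{k=1}^K\frac1k\Bigl(1-\frac kK\Bigr)=H_K-1\sim\frac{\ell(S)}2 .
\]

\smallskip\noindent\emph{Step 2: part (a) for $\star=\iid$.}
Fix $\theta=\sum_ja_jk_{s_j}$ with $\langle\theta,k_0\rangle>0$, and fix $h>0$. Let $S$ consist of the points $ih$ and $ih+s_j$ for $1\le i\le J$, so that $\ell(S)=Jh+O(1)$. Put $w_{ih}(\zeta_S)=\Lambda(T_{ih}\theta)$ for $1\le i\le J$, and let the other coordinates vanish. Then
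\[
\E[w(\zeta_S)\cdot\zeta_S]=J\langle\theta,k_0\rangle,\qquad
\|w\|_S^2\le J\sum_{i\in\mathbb Z}\rho(ih)e^{\langle\theta,T_{ih}\theta\rangle}.
\]
Let $J\to\infty$ and then $h\to0$. The resulting lower bound on $\Gamma_\iid(S)/\ell(S)$ tends to the ratio in \eqref{eq:kappa}. That ratio is even in $\theta$, so a diagonal choice of $\theta$, $h$ and $J$ proves the claim.

\smallskip\noindent\emph{Step 3: part (b).}
After rescaling, any non-zero $w\in\mathcal W_\iid$ can be written as $w(\zeta_S)=\sum_i\lambda_i\Lambda(T_{s_i}\theta_i)e_{s_i}$, with $s_i\in S$, $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. With $\bar\theta=\sum_i\lambda_i\theta_i$, we have $\E[w(\zeta_S)\cdot\zeta_S]=\langle\bar\theta,k_0\rangle$.

Define $\Xi_t=\sum_{s\in S}w_s(\zeta_{S+t})k_{s+t}$. Then $\E\langle\Xi_{t'},\Xi_{t'+t}\rangle=\phi(t)$ for all $t'$, where
\[
\phi(t)=\sum_{i,j}\lambda_i\lambda_j\,\rho(t+s_j-s_i)\exp\langle\theta_i,T_{t+s_j-s_i}\theta_j\rangle .
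\]
This function is integrable. Shift the variable in each term and apply Jensen's inequality to obtain
\[
\int_\R\phi=\int_\R\rho(t)\sum_{i,j}\lambda_i\lambda_je^{\langle\theta_i,T_t\theta_j\rangle}dt\ge\int_\R\rho(t)e^{\langle\bar\theta,T_t\bar\theta\rangle}dt\ge\frac{\langle\bar\theta,k_0\rangle^2}\kappa .
\]
On the other hand, let $p=\ell(S)+g$. The Cauchy--Schwarz inequality and \eqref{eq:gap} give
\[
\int_\R\phi=\lim_{J\to\infty}\frac1{Jp}\E\Bigl\|\int_0^{Jp}\Xi_t\,dt\Bigr\|^2
\le\limsup_{J\to\infty}\frac1J\int_0^p\E\Bigl\|\sum_{b=0}^{J-1}\Xi_{t+bp}\Bigr\|^2dt\le p\coth(g/4)\|w\|_S^2 .
\]
Combining the two bounds proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
For $\theta=\sqrt2\,k_0$, the numerator in \eqref{eq:kappa} is $2$ and the denominator is $4\int_0^1e^{2z}dz=2(e^2-1)$. This gives the lower bound.

For the upper bound, fix $\theta=\sum_ja_jk_{s_j}$ and put $c(t)=\langle\theta,T_t\theta\rangle$. Let $d(t)=\lambda|t|^{-1/2}$ with $\lambda=e^{1-\gamma/2}/\sqrt2$, and let $W=\rho d$. On $(0,\infty)$, $W$ is proportional to the $\chi_1^2$ density, and $\E\log\chi_1^2=-\gamma-\log2$. Hence $\int W(1-\log d)=0$. The tangent inequality $e^c\ge dc+d(1-\log d)$ then gives $\int\rho e^c\ge\int Wc$.

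The Fourier transforms of $\rho$ and $W$ are
\[
\hat\rho(\omega)=\frac1{1/4+\omega^2},\qquad\widehat W(\omega)=2\lambda\sqrt\pi\,\operatorname{Re}\,(1/2+\mathrm i\omega)^{-1/2}>0 .
\]
With $\alpha(\omega)=\sum_ja_je^{\mathrm i\omega s_j}$, we have $\langle\theta,k_0\rangle=\frac1{2\pi}\int\alpha\hat\rho$ and $\int Wc=\frac1{2\pi}\int|\alpha|^2\hat\rho\,\widehat W$. The Cauchy--Schwarz inequality therefore yields $\kappa\le\frac1{2\pi}\int\hat\rho/\widehat W$.

Substitute $\omega=\frac12\tan\varphi$, so that $\hat\rho\,d\omega=2\,d\varphi$ and $\widehat W=2\lambda\sqrt{2\pi\cos\varphi}\,\cos(\varphi/2)$. With $z=\tan(\varphi/2)$,
\[
\kappa\le\frac1{2\pi\lambda\sqrt{2\pi}}\int_{-\pi/2}^{\pi/2}\frac{d\varphi}{\sqrt{\cos\varphi}\,\cos(\varphi/2)}
=\frac1{2\pi\lambda\sqrt{2\pi}}\int_{-1}^1\frac{2\,dz}{\sqrt{1-z^2}}=\frac{e^{\gamma/2-1}}{\sqrt\pi}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small
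\bibitem[Abramson and Pitman(2011)]{abramson} J.~Abramson and J.~Pitman. Concave majorants of random walks and related Poisson processes. \emph{Combinatorics, Probability and Computing}, 20:651--682, 2011.
\bibitem[Allen et~al.(2025)]{allen} S.~Allen, G.~Gavrilopoulos, A.~Henzi, G.-R.~Kleger, and J.~Ziegel. In-sample calibration yields conformal calibration guarantees. arXiv:2503.03841, 2025.
\bibitem[Amelunxen et~al.(2014)]{amelunxen} D.~Amelunxen, M.~Lotz, M.~B.~McCoy, and J.~A.~Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference}, 3:224--294, 2014.
\bibitem[Bahadur(1966)]{bahadur} R.~R.~Bahadur. A note on quantiles in large samples. \emph{Annals of Mathematical Statistics}, 37:577--580, 1966.
\bibitem[Barankin(1949)]{barankin} E.~W.~Barankin. Locally best unbiased estimates. \emph{Annals of Mathematical Statistics}, 20:477--501, 1949.
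\bibitem[Barlow et~al.(1972)]{barlow} R.~E.~Barlow, D.~J.~Bartholomew, J.~M.~Bremner, and H.~D.~Brunk. \emph{Statistical Inference under Order Restrictions}. Wiley, 1972.
\bibitem[Beare(2021)]{beare} B.~K.~Beare. Least favorability of the uniform distribution for tests of the concavity of a distribution function. arXiv:2011.10965, 2021.
\bibitem[Dheur and Ben~Taieb(2023)]{dheur} V.~Dheur and S.~Ben~Taieb. A large-scale study of probabilistic calibration in neural network regression. arXiv:2306.02738, 2023.
\bibitem[Gneiting et~al.(2007)]{gbr} T.~Gneiting, F.~Balabdaoui, and A.~E.~Raftery. Probabilistic forecasts, calibration and sharpness. \emph{Journal of the Royal Statistical Society B}, 69:243--268, 2007.
\bibitem[Grenander(1956)]{grenander} U.~Grenander. On the theory of mortality measurement, II. \emph{Skandinavisk Aktuarietidskrift}, 39:125--153, 1956.
\bibitem[Groeneboom and Pyke(1983)]{gp} P.~Groeneboom and R.~Pyke. Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. \emph{Annals of Probability}, 11:328--345, 1983.
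\bibitem[Kuleshov et~al.(2018)]{kuleshov} V.~Kuleshov, N.~Fenner, and S.~Ermon. Accurate uncertainties for deep learning using calibrated regression. In \emph{ICML}, 2018.
\bibitem[Lei et~al.(2018)]{lei} J.~Lei, M.~G'Sell, A.~Rinaldo, R.~J.~Tibshirani, and L.~Wasserman. Distribution-free predictive inference for regression. \emph{Journal of the American Statistical Association}, 113:1094--1111, 2018.
\bibitem[Marx et~al.(2022)]{marx} C.~Marx, S.~Zhao, W.~Neiswanger, and S.~Ermon. Modular conformal calibration. In \emph{ICML}, 2022.
\bibitem[Nouretdinov et~al.(2003)]{nouretdinov} I.~Nouretdinov, V.~V'yugin, and A.~Gammerman. Transductive confidence machine is universal. In \emph{Algorithmic Learning Theory}, 2003.
\bibitem[Sparre~Andersen(1954)]{andersen} E.~Sparre~Andersen. On the fluctuations of sums of random variables II. \emph{Mathematica Scandinavica}, 2:195--223, 1954.
\bibitem[Tudor et~al.(2026)]{tudor} D.~A.~Tudor, D.~Kurowicka, B.~Negyesi, and V.~Zoller. Retrieving predictive densities from conformal predictive distributions. arXiv:2609.23350, 2026.
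\bibitem[Vovk(2025a)]{vovkA} V.~Vovk. Universality of conformal prediction under the assumption of randomness. arXiv:2502.19254, 2025.
\bibitem[Vovk(2025b)]{vovkB} V.~Vovk. Inductive randomness predictors: beyond conformal. arXiv:2503.02803, 2025.
\bibitem[Vovk et~al.(2005)]{vgs} V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem[Vovk et~al.(2019a)]{calibrators} V.~Vovk, I.~Petej, P.~Toccaceli, and A.~Gammerman. Conformal calibrators. arXiv:1902.06579, 2019.
\bibitem[Vovk et~al.(2019b)]{vsmx} V.~Vovk, J.~Shen, V.~Manokhin, and M.~Xie. Nonparametric predictive distributions based on conformal prediction. \emph{Machine Learning}, 108:445--474, 2019.
\bibitem[Wang et~al.(2026)]{wang} W.-T.~Wang, S.~Tzeng, Y.-T.~Fan, and H.-C.~Huang. Calibrated predictive distributions from sample-based generators. arXiv:2609.19035, 2026.
\end{thebibliography}
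\end{document}
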